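# Finite-Sample False Discovery Rate Control for Sparse Linear Networks When *A Priori* Knowledge May Be Wrong

Claude

*Autonomous unpublished manuscript*

Prior knowledge makes a network easier to learn, but an error guarantee that relies on it can fail when it is wrong. The $\mathrm{PC}^+_{\rm fdr}$ algorithm of Liu, Li, Wang, and McKeown controls the false discovery rate (FDR) asymptotically, for a fixed number of nodes, under faithfulness, and provided that the prior knowledge excludes no true edge. We remove these conditions for independent observations of a linear structural equation model with at most $d$ parents per node and a known bound on the noise kurtosis. Our algorithm controls the FDR for every sample size $m$, every number of nodes $N$, and any prior knowledge. If the covariance matrix is well conditioned and the true and prior graphs have bounded degree, it misses $O(d\min\{N/m+j,\ N\log N/m\})$ strong candidate edges in expectation, where $j$ true edges were wrongly excluded. With a correct prior and order $N$ strong candidates, $O(d)$ observations therefore suffice to find most of them, however large $N$ is. On a Gaussian network of this kind, we prove that every procedure with the same FDR guarantee needs order $d$ observations. For large $N\ge d^4$, the usual step-up procedures need order $d\log N$ observations, whichever valid edge-specific $p$ values they use.

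## 1. Introduction

When a graphical model is fitted to signals from brain regions, the scientific conclusions are drawn from its edges. The FDR [1], the expected fraction of reported edges that are false, measures how far those conclusions can be trusted. Anatomy or earlier studies often suggest which edges are possible, and such knowledge can greatly shorten the search.

Li and Wang [2] built FDR control into the PC algorithm [3]. Liu et al. [4] extended their method to accept a set $E_{\rm must}$ of edges assumed present and a set $E_{\rm test}$ of edges to be tested. Their main result [4, Theorem 3] bounds the limiting FDR of this $\mathrm{PC}^+_{\rm fdr}$ algorithm by the nominal level $q$ under four assumptions: (A1) faithfulness, (A2) a fixed number of vertices, (A3) tests whose power tends to one, and (A4) every true edge lies in $E_{\rm must}\cup E_{\rm test}$.

The last assumption is essential to that algorithm. For example, take a faithful network $a\leftarrow c\to b$, with $E_{\rm must}=\varnothing$ and $E_{\rm test}=\{a\sim b\}$. The algorithm never conditions on $c$, and its FDR tends to one.

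Other work has addressed the remaining assumptions. Kalisch and Bühlmann [5] allow a growing number of vertices under strong faithfulness. Strobl et al. [6] construct edge-specific $p$ values when the tests make no type II errors. Jahn et al. [7] prove a finite-sample Gaussian bound that also scores orientations; it requires a weak form of faithfulness and includes the probability that a preliminary undirected graph misses an edge. Bortolato and Roma [8] combine valid e-values to control the FDR of the skeleton in finite samples without faithfulness, provided that a fixed separating set of each nonadjacent pair is tested.

The condition in [8] can be met without (A4) by searching all conditioning sets of size at most the maximum in-degree $d$. Validity without (A4) is thus already available. However, this search makes order $N^d$ tests per edge, and we show that it needs order $d\log N$ observations even when the prior knowledge is perfect.

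This paper shows that, in linear models, one can keep the benefit of good prior knowledge without assuming that it is correct. Given bounds on the in-degree and the kurtosis, our algorithm controls the FDR with none of (A1)–(A4). For well-conditioned networks of bounded degree with order $N$ strong candidate edges, it needs $O(d)$ observations when the prior graph has bounded degree and is nearly correct, and $O(d\log N)$ for any prior. The first rate is optimal. The number of partial correlations evaluated per edge is bounded independently of $N$.

The main tool is an inequality that bounds the total apparent strength of all false edges by the Frobenius error of a fitted covariance matrix. That error is a single number, and it can be estimated well enough from a sample too small to certify any individual edge.

Unreliable advice has been studied for choosing interventions [9] and for learning Gaussian distributions [10], where the advice is also checked by a Frobenius-norm test. Those papers do not concern the FDR. Our checking step uses the sample-splitting confidence balls of Robins and van der Vaart [11] and the covariance U-statistic studied by Cai and Ma [12].

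## 2. Materials and Methods

### 2.1. Preliminaries

Let $V=\{1,\dots,N\}$ with $N\ge2$. The data are $m$ independent copies of a random vector $X$ with covariance matrix $\Sigma$. We use two assumptions throughout, in which $d\ge1$ and $\nu\ge3$ are known.

- **(B1)** For a directed acyclic graph (DAG) with at most $d$ parents per vertex, $X_b=\sum_{a\in{\rm pa}(b)}\beta_{ab}X_a+\varepsilon_b$. The noises $\varepsilon_b$ are independent, with mean zero and finite positive variances.
- **(B2)** $\mathbb E\varepsilon_b^4\le\nu(\mathbb E\varepsilon_b^2)^2$ for every $b$.

The edges of the skeleton form the set $E_{\rm true}$. The sets $E_{\rm must}$ and $E_{\rm test}\neq\varnothing$ are disjoint and are chosen without looking at the data. Their union is the prior graph $G_{\rm init}$.

For a positive definite matrix $A$, let $\rho^A_{ab|C}$ be the partial correlation of $a$ and $b$ given $C$, computed from $A$. The *strength* of a pair is
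$$\sigma_A(a\sim b)=\min\{|\rho^A_{ab|C}|:\ C\subseteq V\setminus\{a,b\},\ |C|\le d\}.$$
A pair is *$\lambda$-strong* if $\sigma_\Sigma(a\sim b)\ge\lambda>0$. Nonadjacent vertices are uncorrelated given the parents of the later one, so every $\lambda$-strong pair is a true edge.

Fix $\kappa\ge1$, and let $\mathcal K$ denote the symmetric matrices, of any size, with all eigenvalues in $[1/\kappa,\kappa]$. The error of a fit $A$ is
$$\tau(A)=\|A^{-1/2}\Sigma A^{-1/2}-I\|_F^2 .$$

**Proposition 1.** *Assuming (B1), every $N\times N$ matrix $A\in\mathcal K$ satisfies*
$$\sum_{a\sim b\,\notin E_{\rm true}}\sigma_A(a\sim b)^2\le 7(d+2)\kappa^4\,\tau(A).\tag{1}$$

Only the fit has to be well conditioned. The true matrix $\Sigma$ may be arbitrarily close to singular, and $\tau(A)$ need not be small.

### 2.2. FDR Control with Audited *A Priori* Knowledge

#### 2.2.1. The $\mathrm{Audit}_{\rm fdr}$ Algorithm

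The algorithm has three tuning constants: an integer $\Delta\ge1$, the number $\kappa$, and $\lambda\in(0,1]$. Put $n=\lfloor m/2\rfloor$ and $\Delta_2=\Delta^2+1$, and let $\mathbf e_b$ be the $b$th coordinate vector. For a symmetric matrix $S$, let $[S]$ be the matrix obtained by moving each eigenvalue to the nearest point of $[1/\kappa,\kappa]$.

Two fits are computed from the first $n$ observations. Each has the form $A=[(\Theta+\Theta^T)/2]^{-1}\in\mathcal K$, with the columns $\theta_b$ of $\Theta$ chosen as follows.

*Fit $A_1$, which uses the prior.* Let $B$ be the set of vertices within distance two of $b$ in $G_{\rm init}$, and let $\hat\Sigma$ be the sample mean of $XX^T$. Set $\theta_b=[\hat\Sigma_{BB}]^{-1}\mathbf e_b$, padded with zeros.

*Fit $A_2$, which ignores the prior.* Let $J=\lceil4\log_2N\rceil$. If $n<J$, take $\Theta=I$. Otherwise form $J$ disjoint batches of $\lfloor n/J\rfloor$ observations, and let $\tilde\Sigma$ be the entrywise median of the batch means of $XX^T$. Minimize $\|\tilde\Sigma\theta-\mathbf e_b\|_\infty$ subject to $\|\theta\|_1\le\kappa\sqrt{\Delta_2}$. Obtain $\theta_b$ by keeping the $\Delta_2$ entries of the minimizer that are largest in absolute value.

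These fits are variants of local inversion [13] and of CLIME [14].

> **Algorithm 1: the $\mathrm{Audit}_{\rm fdr}$ algorithm.**
>
> **Input:** the data, $E_{\rm must}$, $E_{\rm test}$, a level $q\in(0,1)$, and $d,\nu,\Delta,\kappa,\lambda$.
>
> **Output:** the edges $E_{\rm must}\cup E'_{\rm stop}$, where $E'_{\rm stop}\subseteq E_{\rm test}$.
>
> **Notations:** $H=|E_{\rm test}|$ and $r=64\nu N/(qn)$.
>
> 1. If $n<144\nu/q$, stop with $E'_{\rm stop}=\varnothing$.
> 2. Compute $A_1$ and $A_2$. Carry out steps 3–6 for each $A\in\{A_1,A_2\}$.
> 3. For each pair in $E_{\rm test}$, compute a score $s_{a\sim b}\ge0$ with $\sigma_A(a\sim b)-\lambda/4\le s_{a\sim b}\le\sigma_A(a\sim b)$, as in Appendix B.
> 4. Multiply the next $n$ observations by $A^{-1/2}$ to obtain $Y_1,\dots,Y_n$, and compute
> $$U=\frac1{n(n-1)}\sum_{i\ne k}{\rm tr}\{(Y_iY_i^T-I)(Y_kY_k^T-I)\}.$$
> 5. Set $W=7(d+2)\kappa^4(2\max\{U,0\}+r)$ and $p_{a\sim b}=\min\{1,W/(Hs_{a\sim b}^2)\}$.
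> 6. Apply the step-up rule [1] at level $q/4$: find the largest $k$ with $p_{(k)}\le qk/(4H)$, and select the $k$ pairs with $p_{a\sim b}\le qk/(4H)$. Select nothing if there is no such $k$.
> 7. Let $E'_{\rm stop}$ be the union of the two selections.

#### 2.2.2. Finite-Sample Performance

One further assumption is used for the detection power only.

- **(B3)** The true skeleton has maximum degree at most $\Delta$, and $\Sigma\in\mathcal K$.

Let $E_\lambda$ be the set of $\lambda$-strong pairs in $E_{\rm test}$, and let
$$j=|E_{\rm true}\setminus(E_{\rm must}\cup E_{\rm test})|.$$
Assumption (A4) is the statement $j=0$.

**Theorem 2.** *Assume (B1), (B2), and (B3). There is a constant $c_0$, depending only on $q,\nu,\Delta,\kappa,\lambda$, such that for all $m$, $N$, $d$, and any prior knowledge,*
$$\mathbb E\,|E_\lambda\setminus E'_{\rm stop}|\le c_0\,d\,\frac{N\log N}{m}.\tag{2}$$
*If $G_{\rm init}$ has maximum degree at most $\Delta$, then also*
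$$\mathbb E\,|E_\lambda\setminus E'_{\rm stop}|\le c_0\,d\left(\frac Nm+j\right).\tag{3}$$

To read (3), suppose that $|E_\lambda|\ge\gamma N$ and $j\le\epsilon\gamma N/(2c_0d)$. The expected fraction of $E_\lambda$ recovered is then at least $1-\epsilon$ once $m\ge2c_0d/(\epsilon\gamma)$. This sample size does not involve $N$, and the other true edges may be arbitrarily weak.

The error guarantee needs neither (B3) nor any condition on the prior knowledge.

**Theorem 3.** *Assume (B1) and (B2). For all $m$ and $N$, any prior knowledge, and any tuning constants,*
$$P\left(|E'_{\rm stop}\setminus E_{\rm true}|>\tfrac q2|E'_{\rm stop}|\right)\le\frac q2 .\tag{4}$$
*In particular,*
$$\mathrm{FDR}=\mathbb E\,\frac{|E'_{\rm stop}\setminus E_{\rm true}|}{\max\{1,|E'_{\rm stop}|\}}\le q .\tag{5}$$

For linear models, these theorems also give the asymptotic conclusions of [4] without (A4). Fix $N$, take $d=\Delta=N-1$, and let $\nu$, $\kappa$, and $1/\lambda$ tend to infinity so slowly that $c_0/m\to0$. For any fixed linear model with finite fourth moments, (5) then holds for all large $m$. By (2), all candidate edges of positive strength are recovered with probability tending to one. In a faithful Gaussian model, these are all the true edges in $E_{\rm test}$.

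The proofs are in Appendix A.

#### 2.2.3. Computational Complexity

For each fit, step 3 evaluates at most
$$|E_{\rm test}|\left(2\kappa^6(d+2)^3/\lambda\right)^d\tag{6}$$
partial correlations. Exhaustive search evaluates order $|E_{\rm test}|N^d$ of them. The other steps consist of $O(N)$ eigendecompositions and linear programs of size $O(N)$, together with matrix arithmetic whose cost does not depend on $d$.

#### 2.2.4. Miscellaneous Discussions

The numbers $p_{a\sim b}$ are not claimed to be valid $p$ values individually. We control only the sum of the squared scores of the false edges, and pass from this sum to the FDR by the counting argument of the e-BH procedure [15]. No harmonic correction is needed. Section 3 shows that giving up individual validity is what allows the factor $\log N$ to be removed.

An unknown mean can be removed by taking differences of disjoint pairs of observations. This halves $m$ and preserves (B1) and (B2).

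### 2.3. Group Inference

Suppose that independent subjects each supply $m$ observations. Their models share a DAG but may have different noises and different coefficients, some of which may be zero. For each of the two kinds of fit, compute $s_{a\sim b}^2$ and $W$ for every subject, and use their averages over subjects to form $p_{a\sim b}$.

**Corollary 4.** *If every subject satisfies (B1) and (B2), Theorem 3 holds for the group algorithm. If every subject also satisfies (B3), Theorem 2 holds, with $E_\lambda$ the set of candidate pairs that are $\lambda$-strong for every subject.*

## 3. Lower Bounds on a Benchmark Network

For $N\ge8$, let $P_0$ be the Gaussian model with unit variances, correlation $1/3$ within each of $K=\lfloor N/8\rfloor$ disjoint pairs, and all other correlations zero. Let $E_{\rm test}$ consist of these pairs, and let $E_{\rm must}=\varnothing$. The prior knowledge is then perfect.

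Theorem 2 applies with $\nu=3$, $\Delta=1$, $\kappa=3/2$, and $\lambda=1/3$. For fixed $q$, the algorithm finds any fixed fraction below one of the edges, in expectation, from $O(d)$ observations.

**Theorem 5.** *Let $N\ge8$ and $1\le d\le N$.*

*(a) For every $\epsilon>0$ there is $c>0$, depending only on $\epsilon$, with the following property. Suppose that $m\le cd$ and that a procedure for selecting edges from this $E_{\rm test}$ has FDR at most $q$ under every Gaussian model satisfying (B1). Then under $P_0$ it selects at least one edge with probability at most $q+\epsilon$.*

*(b) Suppose that $N\ge d^4$ and $m\le(d/4)\log_2N$. Let $a\sim b\in E_{\rm test}$, and let $p$ be a $p$ value that is valid under every Gaussian model satisfying (B1) in which $a$ and $b$ are nonadjacent. Then $P_0(p\le x)\le x+N^{-1/8}$ for all $x\in[0,1]$.*

By (a), the sample size $O(d)$ is optimal, uniformly in $N$. The Benjamini–Hochberg and Benjamini–Yekutieli rules reject only $p$ values that are at most $q$. The same is true of e-BH, taking $p$ to be the reciprocal of the e-value. In the range of (b), these rules therefore recover an expected fraction at most $q+N^{-1/8}$ of the edges, however their valid inputs are constructed. This includes the exhaustive search of [8].

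## 4. Discussion

In linear models with bounded in-degree and kurtosis, the correctness of prior knowledge can be moved from the error guarantee to the power guarantee. Under (B3), with order $N$ strong candidates, a nearly correct prior of bounded degree lowers our sample size bound from $O(d\log N)$ to the optimal $O(d)$. A wrong prior does not compromise the FDR.

The results have several limits. The theorem in [4] allows any faithful distribution with valid and consistent tests, whereas ours need a linear model with independent observations and no hidden variables. Autocorrelated fMRI scans are therefore not directly covered. Some restriction such as the in-degree bound is unavoidable when $m$ is much smaller than $N$, by Theorem 5(a) with $d=N$. Finally, the constants are large and no experiments were run, so the improvement established here is one of rates.

## Appendices

## A. Proof of Theorems

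We use the following notation.

- The vertices are numbered so that parents precede their children.
- $\|\cdot\|$ is the Euclidean or operator norm, and $\Omega=\Sigma^{-1}$.
- $c_1$ and $c_2$ depend only on $q,\nu,\Delta,\kappa,\lambda$.

The class $\mathcal K$ is closed under inverses, principal submatrices, and Schur complements. The map $[\cdot]$ is the Frobenius projection onto a convex set, so it does not increase the distance to a member of $\mathcal K$. Also, $\|A^{-1}-B^{-1}\|_F\le\kappa^2\|A-B\|_F$ for $A,B\in\mathcal K$.

If $\zeta$ is the vector of standardized noises, expanding the moments and using (B2) gives
$$\mathbb E(w^T\zeta)^4\le\nu\|w\|^4,\qquad {\rm Var}(\zeta^TS\zeta)\le(\nu-1)\|S\|_F^2\tag{A.1}$$
for every vector $w$ and symmetric matrix $S$.

***Proof of Proposition 1.*** Write $\tau=\tau(A)$ and $Q=(A^{-1/2}\Sigma A^{-1/2})^{1/2}$. Since $|\sqrt x-1|\le|x-1|$, we have $\|Q-I\|_F^2\le\tau$.

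The vectors $u_a=A^{1/2}\mathbf e_a$ have Gram matrix $A$, and the vectors $Qu_a$ have Gram matrix $\Sigma$. For $T\subseteq V$, let $\mathcal U_T={\rm span}\{u_a:a\in T\}$, with orthogonal projection $P_T$. Write $P_{<b}$ when $T=\{1,\dots,b-1\}$.

Apply the Gram–Schmidt process to $Qu_1,\dots,Qu_N$ to obtain an orthonormal basis $\xi_1,\dots,\xi_N$. By (B1), the residual of $X_b$ on its predecessors is $\varepsilon_b$. Hence
$$\xi_b\in Q\,\mathcal U_{S_b},\qquad S_b={\rm pa}(b)\cup\{b\}.$$

*Step 1: $\xi_b$ is close to $\mathcal U_{S_b}$ on average.* Fix $T$, and let $P'$ be the orthogonal projection onto $Q\,\mathcal U_T$. Both $\|(I-P_T)P'\|_F^2$ and $\|(I-P')P_T\|_F^2$ equal $|T|-{\rm tr}(P_TP')$. Moreover, $(I-P')P_T=(I-P')(I-Q)P_T$, so both are at most $\tau$. The vectors $\xi_b$ with $S_b\subseteq T$ are orthonormal and lie in $Q\,\mathcal U_T$. Thus
$$\sum_{b:\,S_b\subseteq T}\|(I-P_T)\xi_b\|^2\le\tau .$$
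Write $\xi_b=\sum_ax_{ab}u_a$. Since $A\in\mathcal K$, the quantity $\|(I-P_T)\xi_b\|^2$ lies between $\kappa^{-1}\sum_{a\notin T}x_{ab}^2$ and $\kappa\sum_{a\notin T}x_{ab}^2$. It follows that
$$\sum_{b:\,S_b\subseteq T}\ \sum_{a\notin T}x_{ab}^2\le\kappa\tau.\tag{A.2}$$

We now average over $T$, in the spirit of the random-submatrix argument for matrix rigidity [16]. Leave each vertex out of $T$ independently with probability $1/(d+2)$. For $a\notin S_b$,
$$P(S_b\subseteq T,\ a\notin T)\ge\frac1{d+2}\Big(1-\frac1{d+2}\Big)^{d+1}\ge\frac1{\mathrm e(d+2)}.$$
Taking expectations in (A.2) gives $\sum_b\sum_{a\notin S_b}x_{ab}^2\le\mathrm e(d+2)\kappa\tau$. Therefore
$$\sum_b\|(I-P_{S_b})\xi_b\|^2\le\mathrm e(d+2)\kappa^2\tau.\tag{A.3}$$

*Step 2: $\xi_b$ is nearly orthogonal to the earlier $u_a$ on average.* Because $Q$ is symmetric and $\xi_b\perp Qu_a$ for $a<b$, we have $P_{<b}Q\xi_b=0$. Hence
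$$\sum_b\|P_{<b}\xi_b\|^2\le\sum_b\|(I-Q)\xi_b\|^2\le\tau.\tag{A.4}$$

*Step 3: partial correlations.* Fix $b$. For $a\notin{\rm pa}(b)$, let $z_a$ be the unit vector in the direction of $(I-P_{{\rm pa}(b)})u_a$. Let $\Pi$ be the orthogonal projection $P_{<b}-P_{{\rm pa}(b)}$, and put $t=\langle z_b,\xi_b\rangle$. The space $\mathcal U_{S_b}$ is the orthogonal sum of $\mathcal U_{{\rm pa}(b)}$ and the line through $z_b$, so
$$\|z_b-t\xi_b\|^2=1-t^2=\|P_{{\rm pa}(b)}\xi_b\|^2+\|(I-P_{S_b})\xi_b\|^2 .$$
Consequently,
$$\|\Pi z_b\|^2\le2\|\Pi\xi_b\|^2+2(1-t^2)=2\|P_{<b}\xi_b\|^2+2\|(I-P_{S_b})\xi_b\|^2 .$$

The vectors $z_a$ with $a<b$ and $a\notin{\rm pa}(b)$ lie in the range of $\Pi$. Their Gram matrix is the correlation matrix of a member of $\mathcal K$, so its norm is at most $\kappa^2$. Since $\rho^A_{ab|{\rm pa}(b)}=\langle z_a,z_b\rangle$,
$$\sum_{a<b,\ a\notin{\rm pa}(b)}\big(\rho^A_{ab|{\rm pa}(b)}\big)^2\le\kappa^2\|\Pi z_b\|^2 .$$
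By (A.3) and (A.4), the sum over $b$ is at most $2\kappa^2(1+\mathrm e(d+2)\kappa^2)\tau\le7(d+2)\kappa^4\tau$. Every nonadjacent pair appears in this sum, with a conditioning set of size at most $d$. This proves (1). □

**Lemma A.1.** *Assume (B1), (B2), and $n\ge144\nu/q$. Conditionally on the first $n$ observations, and with $\tau=\tau(A)$,*
$$\mathbb EU=\tau,\qquad{\rm Var}\,U\le\frac q{16}(\tau+r)^2 .$$
*Consequently, $P(\tau>2U+r)\le q/4$ and $\mathbb E(2\max\{U,0\}+r)\le3(\tau+r)$.*

*Proof.* Let $M=A^{-1/2}\Sigma A^{-1/2}$ and $Z_i=Y_iY_i^T-M$. With the trace inner product,
$$U=\tau+\frac2n\sum_i\langle M-I,Z_i\rangle+\frac1{n(n-1)}\sum_{i\ne k}\langle Z_i,Z_k\rangle .$$
The two sums are centered and uncorrelated, and
$${\rm Var}\,U=\frac4n{\rm Var}\{Y_1^T(M-I)Y_1\}+\frac2{n(n-1)}\mathbb E\langle Z_1,Z_2\rangle^2 .$$

Write $Y_1=L\zeta$ with $LL^T=M$, and let $x_1,\dots,x_N$ be the eigenvalues of $M-I$. By (A.1),
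$${\rm Var}\{Y_1^T(M-I)Y_1\}\le\nu\sum_ix_i^2(1+x_i)^2\le2\nu(\tau+\tau^2).$$
The variable $\langle Z_1,Z_2\rangle$ is obtained from $(Y_1^TY_2)^2$ by centering in each argument, which is an orthogonal projection in $L^2$. Using both parts of (A.1) and ${\rm tr}\,M^2\le2(N+\tau)$,
$$\mathbb E\langle Z_1,Z_2\rangle^2\le\mathbb E(Y_1^TY_2)^4\le\nu\,\mathbb E(Y_1^TMY_1)^2\le\nu^2({\rm tr}\,M^2)^2\le8\nu^2(N^2+\tau^2).$$

Put $y=\nu/n\le q/144$, so that $r=64yN/q$. Then
$${\rm Var}\,U\le(8y+32y^2)\tau^2+8y\tau+32y^2N^2\le\frac q{16}(\tau^2+2r\tau+r^2),$$
where the last inequality holds term by term.

The event $\tau>2U+r$ is the event $\tau-U>(\tau+r)/2$, so Chebyshev's inequality gives the probability bound. The expectation bound follows from $\max\{U,0\}\le\tau+|U-\tau|$. □

**Lemma A.2.** *Let $A,S\in\mathcal K$, and fix distinct $a,b\notin C$. For $x\in\{a,b\}$, let $w_x$ be the vector that agrees with $\mathbf e_x$ outside $C$ and satisfies $(Sw_x)_C=0$. Then $\|w_x\|\le\kappa$ and*
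$$|\rho^A_{ab|C}-\rho^S_{ab|C}|\le2\kappa^2\max_{x\in\{a,b\}}\|(A-S)w_x\|.$$

*Proof.* The number $w_x^TSw_x$ is a residual variance, so $\|w_x\|^2/\kappa\le w_x^TSw_x\le S_{xx}\le\kappa$.

Define $\tilde w_x$ in the same way from $A$. For $x,y\in\{a,b\}$, the partial covariances given $C$ under $A$ and $S$ are $\tilde w_x^TAw_y$ and $\tilde w_x^TSw_y$. They differ by at most $\kappa\|(A-S)w_y\|$.

Along the segment joining the two $2\times2$ partial covariance matrices, the variances are at least $1/\kappa$. The derivative of the correlation is therefore at most $\kappa$ in absolute value with respect to the covariance, and at most $\kappa/2$ with respect to each variance. The bound follows. □

**Lemma A.3.** *Assume (B1) and (B3), and let $A\in\mathcal K$. At most $c_1\|A-\Sigma\|_F^2$ of the $\lambda$-strong pairs have $\sigma_A(a\sim b)<\lambda/2$.*

*Proof.* By (B1), $\Omega=(I-\beta)\,{\rm diag}(1/{\rm Var}\,\varepsilon_b)\,(I-\beta)^T$, where $\beta$ is the matrix of coefficients. Thus $\Omega_{ab}=0$ unless $a$ and $b$ are within distance two in the true skeleton. Each column of $\Omega$ has at most $\Delta_2$ nonzero entries.

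Choose $\ell\ge1$ such that $\delta=(1-\kappa^{-2})^\ell$ satisfies $2\kappa^5\delta\le\lambda/4$. Let $T_b$ be the set of vertices within $\ell$ steps of $b$ in the graph of nonzero entries of $\Omega$. Each vertex lies in at most $\Delta_2^\ell$ of these sets.

We use the decay argument of [17]. Take any $C$ not containing $b$, and put $F=V\setminus C$. The vector of Lemma A.2 for $S=\Sigma$ is
$$w_b=\Omega_{VF}(\Omega_{FF})^{-1}\mathbf e_b=\kappa^{-1}\sum_{k\ge0}\Omega_{VF}(I-\Omega_{FF}/\kappa)^k\mathbf e_b .$$
Indeed, this vector equals $\mathbf e_b$ on $F$, and its product with $\Sigma$ vanishes on $C$. The terms with $k<\ell$ are supported in $T_b$, and the other terms have total norm at most $\kappa^2\delta$. Split $w_b$ into its parts inside and outside $T_b$. Since $\|w_b\|\le\kappa$ and $\|A-\Sigma\|\le\kappa$,
$$\|(A-\Sigma)w_b\|\le\kappa\|(A-\Sigma)_{VT_b}\|_F+\kappa^3\delta .$$

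Call $b$ bad if $\|(A-\Sigma)_{VT_b}\|_F>\lambda/(8\kappa^3)$. At most $64\kappa^6\lambda^{-2}\Delta_2^\ell\|A-\Sigma\|_F^2$ vertices are bad. If neither $a$ nor $b$ is bad, Lemma A.2 gives $|\rho^A_{ab|C}-\rho^\Sigma_{ab|C}|\le\lambda/2$ for every $C$. Finally, strong pairs are true edges, so each bad vertex belongs to at most $\Delta$ of them. □

**Lemma A.4.** *Assume (B1)–(B3) and $n\ge1$. Then $\mathbb E\|A_2-\Sigma\|_F^2\le c_2N\log N/n$. If $G_{\rm init}$ has maximum degree at most $\Delta$, then $\mathbb E\|A_1-\Sigma\|_F^2\le c_2(N/n+j)$.*

*Proof.* For either fit, $\|A-\Sigma\|_F\le\kappa^2\|\Theta-\Omega\|_F$, so it suffices to bound the errors of the columns $\theta_b$. By (A.1) and the Cauchy–Schwarz inequality, ${\rm Var}(X_aX_b)\le\nu\kappa^2$.

*The first fit.* Here $|B|\le\Delta_2$. For all but at most $2\Delta j$ vertices $b$, every true path of length at most two starting at $b$ lies in $G_{\rm init}$. For such a vertex, $\Omega\mathbf e_b$ is supported in $B$, so its restriction to $B$ is $(\Sigma_{BB})^{-1}\mathbf e_b$. Hence
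$$\mathbb E\|\theta_b-\Omega\mathbf e_b\|^2\le\kappa^4\,\mathbb E\|\hat\Sigma_{BB}-\Sigma_{BB}\|_F^2\le\nu\kappa^6\Delta_2^2/n .$$
Each remaining vertex has $\|\theta_b-\Omega\mathbf e_b\|\le2\kappa$. Summing over $b$ gives the claim.

*The second fit.* If $n<J$, the bound $\|A_2-\Sigma\|_F^2\le\kappa^2N$ suffices. Otherwise put $\eta=\max_{a,b}|\tilde\Sigma_{ab}-\Sigma_{ab}|$ and $v=\nu\kappa^2/\lfloor n/J\rfloor$. A median has squared error above $y$ only if at least half of the batch means do. For $y\ge8v$, Chebyshev's inequality and a union bound give
$$P(\eta^2>y)\le N^22^J(v/y)^{J/2}\le(8v/y)^{J/2}\le(8v/y)^2 .$$
Thus $\mathbb E\eta^2\le16v\le32\nu\kappa^2J/n$.

Each column of $\Omega$ has $\ell_1$ norm at most $L=\kappa\sqrt{\Delta_2}$. In particular, $\Omega\mathbf e_b$ is feasible, with objective value at most $L\eta$. The minimizer $\theta$ therefore satisfies $\|\Sigma\theta-\mathbf e_b\|_\infty\le2L\eta$, and so $\|\theta-\Omega\mathbf e_b\|_\infty\le2L^2\eta$.

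At most $\Delta_2$ entries of $\theta$ exceed $2L^2\eta$ in absolute value, so no discarded entry does. Hence $\theta_b-\Omega\mathbf e_b$ has at most $2\Delta_2$ nonzero entries, each of size at most $4L^2\eta$. Squaring, summing, and taking expectations completes the proof. □

***Proof of Theorem 2.*** If $n<144\nu/q$, then $m$ is bounded in terms of $\nu$ and $q$. Both claims then follow from $|E_\lambda|\le\Delta N/2$.

Otherwise fix one of the fits $A$, and let $k$ be the number of pairs in $E_\lambda$ with score at least $\lambda/4$. By Lemma A.3 and step 3, $|E_\lambda|-k\le c_1\|A-\Sigma\|_F^2$.

Each of these $k$ pairs has $p_{a\sim b}\le16W/(H\lambda^2)$. If $k\ge64W/(q\lambda^2)$, this value is at most $qk/(4H)$, and step 6 selects all of them. Whether or not that inequality holds,
$$|E_\lambda\setminus E'_{\rm stop}|\le c_1\|A-\Sigma\|_F^2+\frac{64W}{q\lambda^2}.$$
Since $\tau(A)\le\kappa^2\|A-\Sigma\|_F^2$, Lemma A.1 gives
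$$\mathbb EW\le21(d+2)\kappa^4\big(\kappa^2\,\mathbb E\|A-\Sigma\|_F^2+r\big).$$
Lemma A.4 now yields (2) from $A_2$ and (3) from $A_1$. □

***Proof of Theorem 3.*** If the algorithm stops at step 1, there is nothing to prove. Otherwise, by Proposition 1 and Lemma A.1, with probability at least $1-q/2$ both fits satisfy
$$\sum_{a\sim b\,\in E_{\rm test}\setminus E_{\rm true}}s_{a\sim b}^2\le W.\tag{A.5}$$

Suppose that this happens, and let $R\ne\varnothing$ be the selection from one fit. Each pair in $R$ has $p_{a\sim b}\le q|R|/(4H)<1$, and therefore $s_{a\sim b}^2\ge4W/(q|R|)$. Since $W>0$, (A.5) implies that $R$ contains at most $q|R|/4$ false edges.

The union of the two selections thus contains at most $q|E'_{\rm stop}|/2$ false edges, which proves (4). The false discovery proportion never exceeds one, so (5) follows. □

***Proof of Corollary 4.*** Let bars denote averages over subjects, and condition on all the first halves. By Lemma A.1 and the triangle inequality in $L^2$, $\bar U$ has mean $\bar\tau$ and variance at most $q(\bar\tau+r)^2/16$. Hence $\bar\tau\le2\bar U+r$ with probability at least $1-q/4$. On this event, averaging (1) gives (A.5) for the averaged quantities, and the proof of Theorem 3 applies.

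A pair whose averaged squared score is below $\lambda^2/32$ has score below $\lambda/4$ for more than half of the subjects. By Lemma A.3, the number of such pairs in $E_\lambda$ is at most $2c_1$ times the average of $\|A-\Sigma\|_F^2$. The proof of Theorem 2 therefore applies with its constants doubled. □

For the lower bounds we use a standard Gaussian integral. Let $F$ and $F'$ be Hermitian matrices of norm less than one. Let $\varphi_F$ be the density of the centered Gaussian law with covariance $I+F$, relative to the standard Gaussian law. Under the standard law,
$$\mathbb E\,\varphi_F\varphi_{F'}=\det(I-FF')^{-1/2}\ \text{ (real case)},\qquad \mathbb E\,\varphi_F\varphi_{F'}=\det(I-FF')^{-1}\ \text{ (circular complex case)}.\tag{A.6}$$

The next two lemmas hide linear constraints among variables that appear independent. The proof of Theorem 5 then uses each constraint to store many confounders.

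**Lemma A.5.** *Let $h\ge16m$ be even. Let $\omega\in\mathbb C^h$ have entries of modulus $h^{-1/2}$ with independent uniform phases. Given $\omega$, draw $m$ independent circular complex Gaussian vectors with covariance $\frac h{h-1}(I-\omega\omega^*)$, and arrange them as the rows of a matrix. Each column is standard Gaussian. The matrix has a density $f$ relative to the standard Gaussian law, and*
$$\|f-1\|_2^2\le\frac{2m}{h-2m}+\sqrt2\cdot2^{4m}\mathrm e^{-h/8}.$$

*Proof.* The covariance has unit diagonal, which proves the claim about the columns.

Put $\eta=1/(h-1)$ and $F_\omega=\eta I-(1+\eta)\omega\omega^*$, so that the covariance is $I+F_\omega$. For $0<x<1$, let $f_x$ be the density of the mixture with covariance $I+\sqrt x\,F_\omega$ instead. Let $\omega'$ be an independent copy of $\omega$, and put $t=|\omega^*\omega'|^2$.

On the span of $\omega$ and $\omega'$, the product $F_\omega F_{\omega'}$ has trace $(1+\eta)^2t-2\eta$ and determinant $\eta^2$. On the orthogonal complement it is $\eta^2I$. Therefore
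$$\begin{aligned}\det(I-xF_\omega F_{\omega'})&=(1-x\eta^2)^{h-2}\{(1+x\eta)^2-x(1+\eta)^2t\}\\&\ge(1-x\eta)(1+x\eta)^2(1-t)\ \ge\ 1-t .\end{aligned}$$
Here we used Bernoulli's inequality, $\sqrt x(1+\eta)\le1+x\eta$, and $\eta\le1/15$.

By (A.6), $\|f_x\|_2^2\le\mathbb E(1-t)^{-m}$. As $x\uparrow1$, the mixtures converge weakly to the law in the statement. Once this bound is shown to be finite, weak compactness in $L^2$ gives a density $f$ that satisfies it too.

The variable $t$ is distributed as $|h^{-1}\sum_k\mathrm e^{\mathrm i\phi_k}|^2$ with independent uniform phases. Expanding the $l$th power gives $\mathbb Et^l\le l!/h^l$. Hence $\mathbb E\mathrm e^{yt}\le(1-y/h)^{-1}$ for $0\le y<h$. Taking $y=2m$ and then $y=h/2$,
$$\mathbb E\{(1-t)^{-m};\ t\le\tfrac12\}\le\frac h{h-2m},\qquad P(t>\tfrac12)\le2\mathrm e^{-h/4}.$$

Next pair the phases, and put $\psi_k=(\phi_{2k-1}-\phi_{2k})/2$ for $k\le h/2$. The triangle and Cauchy–Schwarz inequalities give $t\le\frac2h\sum_k\cos^2\psi_k$. By the arithmetic–geometric mean inequality, $1-t\ge\prod_k|\sin\psi_k|^{4/h}$. Since $\mathbb E|\sin\psi_k|^{-1/2}\le\int_0^1u^{-1/2}du=2$ and $16m\le h$, independence and Jensen's inequality give $\mathbb E(1-t)^{-2m}\le2^{8m}$.

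By Cauchy–Schwarz, the event $t>1/2$ contributes at most $\sqrt2\cdot2^{4m}\mathrm e^{-h/8}$ to $\mathbb E(1-t)^{-m}$. The result follows from $\|f-1\|_2^2=\|f\|_2^2-1$. □

Han and Niles-Weed [18] proved dimension-free bounds for random permutations of independent coordinates. We need a bound of the same kind for dependent blocks.

**Lemma A.6.** *Let $f$ be a density relative to a product measure $\mu^h$, with every one-coordinate marginal equal to $\mu$. Suppose that $\chi=\|f-1\|_2<1/\mathrm e$. Draw $B$ independent blocks from $f$, and permute all $Bh$ coordinates uniformly at random. The resulting density $\Lambda$ relative to $\mu^{Bh}$ satisfies*
$$\|\Lambda-1\|_2\le\frac{\mathrm e\chi}{1-\mathrm e\chi}.$$

*Proof.* Let ${\rm Sym}$ denote averaging over coordinate permutations, which is an orthogonal projection. Let $g_k$ be the product of $f-1$ over the first $k$ blocks, and let $T$ be the set of their $kh$ coordinates. Then $\|g_k\|_2=\chi^k$ and
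$$\Lambda-1=\sum_{k=1}^B\binom Bk{\rm Sym}\,g_k .$$

Write the orthogonal Hoeffding decomposition $g_k=\sum_{S\subseteq T}g_{k,S}$, where $g_{k,S}$ depends on the coordinates in $S$ and has mean zero in each of them. By the condition on the marginals, $f-1$ has no component on fewer than two coordinates. Hence $g_{k,S}=0$ unless $|S|\ge2k$.

For a permutation $\pi$, orthogonality and $2xy\le x^2+y^2$ give
$$\langle g_k,\pi g_k\rangle=\sum_{S\subseteq T,\ \pi S\subseteq T}\langle g_{k,\pi S},\pi g_{k,S}\rangle\le\frac12\sum_{S\subseteq T}\|g_{k,S}\|_2^2\big(1_{\pi S\subseteq T}+1_{\pi^{-1}S\subseteq T}\big).$$
For uniform $\pi$, each indicator has mean at most $(k/B)^{|S|}$. Averaging over $\pi$ gives $\|{\rm Sym}\,g_k\|_2^2\le(k/B)^{2k}\chi^{2k}$. Since $\binom Bk(k/B)^k\le\mathrm e^k$, the triangle inequality completes the proof. □

***Proof of Theorem 5.*** (a) Put $h=2\lfloor d/8\rfloor$ and $B=\lceil K/h\rceil$. If $c$ is small and $1\le m\le cd$, then $h\ge d/8\ge m/(8c)$. The bound of Lemma A.5 therefore applies, and it tends to zero uniformly as $c\to0$.

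Reserve $2hB$ of the isolated vertices of $P_0$ as helpers. This is possible because $2hB\le2K+2h\le3N/4\le N-2K$. Group them two at a time into $Bh$ complex coordinates, the two vertices being $\sqrt2$ times the real and imaginary parts. Divide these coordinates into $B$ blocks by a uniform random permutation, and give each block an independent vector $\omega$ as in Lemma A.5. Distribute the $K$ candidate pairs among the blocks, at most $h$ to each.

Given the permutation and the vectors $\omega$, we construct a Gaussian model in which no candidate pair is an edge. Different blocks are independent, and unused vertices are independent standard normals.

Consider a block with pairs $(a_k,b_k)$, $k=1,\dots,l$. Generate the pairs as under $P_0$. Independently, generate standard normals $Z_0$ and $Z_{l+1}$, and a circular complex Gaussian vector $Y$ with covariance $\frac h{h-1}(I-\omega\omega^*)$. Define
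$$T_k=\sqrt{3/8}\,(X_{a_k}+X_{b_k}),\qquad Z_k=(T_k+Z_{k+1})/\sqrt2\quad(k=l,\dots,1).$$
For $\delta>0$, let the helpers of the block take the values
$$Y^\delta=Y+\delta(Z_1+\mathrm iZ_0)\mathbf e_1 .$$

Since $\omega^*Y=0$, the helpers are an invertible real-linear function of $(Y,Z_0,Z_1)\in\omega^\perp\times\mathbb R^2$. The variable $Z_1$ contains a nonzero multiple of the independent variable $Z_{l+1}$. The observed Gaussian vector is therefore nondegenerate.

Order the block with the helpers first, followed by $a_1,b_1,\dots,a_l,b_l$. The predecessors of $a_k$ carry the same information as $Y$, $Z_0$, the first $k-1$ pairs, and $Z_k$. The first three of these are jointly independent of $(X_{a_k},X_{b_k},Z_k)$. Also, $Z_k$ has unit variance and covariance $1/\sqrt3$ with both $X_{a_k}$ and $X_{b_k}$. Hence
$${\rm Cov}(X_{a_k},X_{b_k}\mid\text{predecessors of }a_k)=\tfrac13-\tfrac13=0 .$$
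Regressing each variable on its predecessors in the block gives a Gaussian linear model with no edge between $a_k$ and $b_k$. A block has at most $4h\le d$ vertices, so (B1) holds.

In each such model every selection is false, so the procedure selects an edge with probability at most $q$. The same holds under the mixture of the $m$-sample laws over the permutation and the vectors $\omega$.

Now let $\delta\to0$. Condition on the permutation and on all observations of the pairs and of the variables $Z_k$. The helper data are then a translate, by a vector tending to zero, of data that have a density by Lemma A.5. Translation is continuous in $L^1$. By dominated convergence, the mixture converges in total variation to the mixture with $\delta=0$.

The density of that limit relative to $P_0^m$ is the function $\Lambda$ of Lemma A.6. The probability of a selection under $P_0$ is thus at most $q+\frac12\|\Lambda-1\|_2$. By Lemmas A.5 and A.6, this is at most $q+\epsilon$ when $c$ is small enough.

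(b) We use the second-moment argument for sparse regression, as in [19]. Let $S$ be a uniform random $d$-subset of the $N'\ge3N/4$ isolated vertices. Modify $P_0$ by making each of $X_a$ and $X_b$ equal to $(3d)^{-1/2}\sum_{v\in S}X_v$ plus its own independent normal noise of variance $2/3$. This model satisfies (B1), has $a$ and $b$ nonadjacent, and leaves the law of $(X_a,X_b)$ unchanged.

Use the standardized sum and difference of each candidate pair as coordinates, so that $P_0$ is standard Gaussian. The modified covariance is
$$I+\frac{\mathbf e_01_S^T+1_S\mathbf e_0^T}{\sqrt{2d}},$$
where $\mathbf e_0$ corresponds to the standardized sum of $X_a$ and $X_b$.

Let $S'$ be an independent copy of $S$, and put $k=|S\cap S'|$. By (A.6), the density $\Lambda$ of the $m$-sample mixture satisfies
$$\|\Lambda\|_2^2=\mathbb E\Big(1-\frac k{2d}\Big)^{-m}\le\mathbb E\,2^{mk/d}\le\Big(1+\frac{d\,2^{m/d}}{N'}\Big)^d\le\exp\big(\tfrac43N^{-1/4}\big).$$
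The first inequality uses $(1-x/2)^{-1}\le2^x$ on $[0,1]$. For the second, write $z^k=\sum_{T\subseteq S}(z-1)^{|T|}1_{T\subseteq S'}$ with $z=2^{m/d}$, and use $P(T\subseteq S')\le(d/N')^{|T|}$. The third uses $d^2\le N^{1/2}$ and $2^{m/d}\le N^{1/4}$.

The last exponent is at most one, so $\|\Lambda-1\|_2^2\le\frac83N^{-1/4}$. The mixture is therefore within $N^{-1/8}$ of $P_0^m$ in total variation. Since $p$ is valid under every component of the mixture, the claim follows. □

## B. Computational Complexity

We construct the scores of step 3 and prove (6). Put $\eta^2=\lambda/(2\kappa^4(d+2)^2)$. Let $\Gamma$ be the graph that joins distinct vertices $u$ and $v$ when $|A_{uv}|>\eta$. Each row of $A$ has norm at most $\kappa$, so $\Gamma$ has maximum degree at most $\kappa^2/\eta^2$.

For a pair $a\sim b$, call a conditioning set $C$ *local* if $|C|\le d$ and each of its vertices is connected to $a$ or $b$ in the subgraph of $\Gamma$ induced by $C\cup\{a,b\}$. Define
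$$s_{a\sim b}=\max\Big\{0,\ \min_{C\ \rm local}|\rho^A_{ab|C}|-\lambda/4\Big\}.$$
Every local set can be built in $d$ steps, each of which adds either nothing or a neighbor of a vertex already present. There are therefore at most $((d+2)\kappa^2/\eta^2)^d$ local sets, which gives (6).

The inequality $s_{a\sim b}\ge\sigma_A(a\sim b)-\lambda/4$ is immediate. For the upper bound, take any conditioning set $C$ with $|C|\le d$. Let $C'$ be the part of $C$ connected to $a$ or $b$ in the induced subgraph, which is a local set. Put $F=C'\cup\{a,b\}$ and $C''=C\setminus C'$.

Every entry of $A_{FC''}$ has absolute value at most $\eta$, so $\|A_{FC''}\|\le\eta(d+2)/2$. Conditioning on $C''$ replaces $A_{FF}$ by a Schur complement in $\mathcal K$, at operator distance at most $\kappa\eta^2(d+2)^2/4$. Lemma A.2, applied to these two matrices with conditioning set $C'$, gives
$$|\rho^A_{ab|C}-\rho^A_{ab|C'}|\le\kappa^4\eta^2(d+2)^2/2=\lambda/4 .$$
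Hence $s_{a\sim b}\le\sigma_A(a\sim b)$, as required.
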